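# Absdet-Pseudo-Codewords of Long Regular LDPC Codes: Delocalization and Linear Pseudo-Weight under Energy Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An absdet-pseudo-codeword of an $m\times n$ parity-check matrix lists the absolute values of the maximal minors of $m+1$ of its columns. We study these vectors for a uniformly random $(d,k)$-regular matrix with fixed $3\le d<k$, weighting each vector by its energy (squared Euclidean norm). We show that a vector drawn with these weights is delocalized: in probability, no set of $o(n)$ coordinates carries a non-vanishing share of its energy. Its AWGNC pseudo-weight is therefore of order $n$ in probability, although the minimum over all non-zero absdet-pseudo-codewords is polynomially smaller. The associated random $m\times m$ sub-matrix has least singular value of order $1/n$ in probability.

**Index Terms.** Absdet-pseudo-codeword, delocalization, determinantal measure, low-density parity-check code, pseudo-weight, sparse random matrix.

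## I. Introduction

In [1], Smarandache and Vontobel took a codeword construction of MacKay and Davey [2] and evaluated its determinants over the integers. Each set of $m+1$ columns of a parity-check matrix then gives a vector in the fundamental cone, called an absdet-pseudo-codeword. They plotted pseudo-weight histograms of these vectors for $(3,4)$-regular codes of length 20. They asked for probabilistic statements about long codes, where the vectors cannot all be listed.

For long regular codes the plain histogram degenerates, because almost every column set gives the zero vector. We therefore weight each vector by its energy. This removes the zero vectors, and the resulting distribution can be sampled in polynomial time.

We determine the order of magnitude at which this weighted histogram lives. Let the matrix be uniformly random and $(d,k)$-regular, with fixed $3\le d<k$. For every $\varepsilon>0$ there is a $c>0$ such that, for large $n$, the following hold with probability at least $1-\varepsilon$.

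- The sampled vector has AWGNC pseudo-weight at least $cn$.
- Every set of at most $cn$ coordinates carries at most a fraction $\varepsilon$ of its energy.
- An $m\times m$ sub-matrix, drawn with probability proportional to its squared determinant, has least singular value between $c/n$ and $1/(cn)$.

The first two statements cannot come from a worst-case bound. The minimum AWGNC pseudo-weight of these codes is sublinear [3]. Guruswami, Manohar, and Mosheiff [4] found strongly localized vectors in the real nullspaces of randomly signed biregular matrices, and their idea also yields localized absdet-pseudo-codewords (Example 7).

Up to signs, a non-zero absdet-pseudo-codeword is the normal vector of a hyperplane spanned by sparse vectors. Normal vectors are known to be delocalized for dense matrices with independent entries [5]. For sparse matrices, weaker structural results are known for regular digraphs of large degree [6], and eigenvector delocalization is known for undirected regular graphs of fixed degree [7]. These results do not cover our sub-matrices, which are non-symmetric, have bounded and irregular row weights, and are biased by a determinant. We know of no earlier pseudo-weight bound of linear order for them.

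The sampling rule is the determinantal measure on bases [8], [9], also called volume sampling [10]. Mészáros [11] studied cokernels of sparse matrices with this kind of bias. From random matrix theory we borrow the continuity method for self-consistent equations [12] and the use of edge switchings [13].

The main idea is to treat the inverse of a basis as a signed perfect matching between checks and bits. We show that, on average, the other $d-1$ checks of the bit matched to a given check are independent. As the basis is exposed column by column, the fraction $a$ of checks on which the left nullspace is non-negligible then satisfies approximately $a\ge 1-(1-a)^{d-1}$. For $d\ge3$ this forces $a$ to be near $0$ or near $1$. Since $a$ starts near $1$ and moves in small steps, it stays there.

Section II fixes notation, and Section III defines the sampling rule. Section IV gives two examples that explain the form of the results. Section V analyzes random bases, Section VI proves the main theorems, and Section VII lists what remains open.

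## II. Basic Notations and Definitions

We regard a parity-check matrix $H\in\{0,1\}^{m\times n}$ as a real matrix. Its columns are $h_i$, and $H_S$ is the sub-matrix with column set $S$. In the Tanner graph, $\mathcal J_i$ is the set of checks adjacent to bit $i$, and $\mathcal I_j$ is the set of bits adjacent to check $j$. Coordinate vectors are written $e_j$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

**Definition 1** ([1], [3]). For $|S|=m+1$, the *absdet-pseudo-codeword* $\omega(S)$ has entries $\omega_i(S)=|\det H_{S\setminus i}|$ for $i\in S$, and zero elsewhere. The *AWGNC pseudo-weight* of $\omega\neq0$ is $w(\omega)=\|\omega\|_1^2/\|\omega\|^2$.

Throughout, $3\le d<k$ are fixed and $m=dn/k$. The matrix $H$ is uniform among the zero-one matrices with column weight $d$ and row weight $k$. We let $n\to\infty$ through admissible values. Constants $C,c>0$ depend on $d,k$ and on any displayed subscripts.

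The largest eigenvalue of $HH^{\mathsf T}$ is $\Lambda=dk$. Let $\lambda(H)$ be the smallest, and put
$$\lambda=\tfrac15\big(\sqrt{k-1}-\sqrt{d-1}\big)^2,\qquad r=\big\lfloor\tfrac14\log_\Lambda n\big\rfloor .$$

**Remark 2.** We use two known facts.

(a) With probability $1-o(1)$, $H$ has rank $m$ and its least singular value is at least $\sqrt{k-1}-\sqrt{d-1}-o(1)$ [14, Theorem 4(ii),(iii)]. In particular, $\Pr(\lambda(H)<4\lambda)\to0$.

(b) The expected number of bits whose ball of radius $2r$ contains a cycle is $O(\sqrt n)$. Indeed, exposing one ball in the configuration model closes a cycle with probability $O(\Lambda^{2r}/n)$. That model is simple with probability bounded away from zero. □

Let $\chi=\chi(H)$ equal $0$ for $\lambda(H)\le2\lambda$, equal $1$ for $\lambda(H)\ge3\lambda$, and be linear in $\lambda(H)$ in between. For a sufficiently small $c>0$, put
$$\delta_n=n^{-c}+\frac{\Pr(\lambda(H)<4\lambda)}{\log n}.$$
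Then $\delta_n\log n\to0$.

## III. Definition of Random Absdet-Pseudo-Codewords

In this section $H$ has rank $m$. On the complementary event, which has probability $o(1)$, all objects may be defined arbitrarily.

**Definition 3.** Draw a set $B$ of $m$ columns with probability $\det(H_B)^2/\det(HH^{\mathsf T})$. Draw $i^*$ uniformly from the other columns, and let $S=B\cup\{i^*\}$. We call $\omega=\omega(S)$ the *energy-weighted random absdet-pseudo-codeword*, and we write $p_i=\omega_i^2/\|\omega\|^2$.

The probability of the pair $(S,i^*=i)$ is proportional to $\omega_i(S)^2$. Hence $S$ is drawn with probability proportional to $\|\omega(S)\|^2$. Put $R(B,i)=\|H_B^{-1}h_i\|^2$. Using Cramer's rule for the second identity,
$$\Pr(i^*=i\mid H,S)=p_i,\qquad p_{i^*}=\frac1{1+R(B,i^*)}.\tag{1}$$

**Definition 4.** List $B$ in uniformly random order $l_1,\dots,l_m$, independently of $i^*$. For $1\le t\le m$, let $U_t=(l_1,\dots,l_{m-t})$, and let $T_t$ be the set of the last $t$ elements. Let the $t$ columns of $Y$ be an orthonormal basis of the left nullspace of $H_{U_t}$. Put
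$$\Sigma=Y^{\mathsf T}HH^{\mathsf T}Y,\quad \Pi_t=YY^{\mathsf T},\quad G_t=Y\Sigma^{-1}Y^{\mathsf T},\quad x_i=\Sigma^{-1/2}Y^{\mathsf T}h_i\in\mathbb R^t .$$
Finally, let $A_{ij}=(H_B^{-1})_{ij}$ for $i\in B$, and $A_{ij}=0$ otherwise.

Note that $\sum_i x_ix_i^{\mathsf T}=I$ and $\|x_i\|^2=h_i^{\mathsf T}G_th_i$. The next lemma collects standard determinantal computations. Part (a) gives the sampling algorithm of [9].

**Lemma 5.**

(a) *For a tuple $U$ of $m-t$ linearly independent columns,*
$$\Pr(U_t=U\mid H)=\frac{t!}{m!}\,\frac{\det(H_U^{\mathsf T}H_U)\det\Sigma}{\det(HH^{\mathsf T})}.$$
*Given $H$ and $U_t$, we have $T_t=T$ with probability $\det(x_i:i\in T)^2$, and $l_{m-t+1}=i$ with probability $\|x_i\|^2/t$.*

(b) *For $t\ge2$, the matrices $\Pi_t-\Pi_{t-1}$ and $G_t-G_{t-1}$ are positive semidefinite of rank one, and $\mathbb E[G_{t-1}\mid H,U_t]=(1-1/t)G_t$. Consequently $\mathbb E[G_t\mid H]=\frac tm(HH^{\mathsf T})^{-1}$ for all $t$.*

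(c) $\Pi_t/\Lambda\preceq G_t\preceq\Pi_t/\lambda(H)$.

(d) *We have $\sum_{i\in\mathcal I_j}A_{ij}=1$ for every $j$. Moreover,*
$$\mathbb E[A_{ij}\mid H,U_t]=h_i^{\mathsf T}G_te_j\quad(i\notin U_t),\qquad \mathbb E\Big[\sum_{j\in\mathcal J_{l_m}}A_{l_mj}^2\,\Big|\,H\Big]\le\frac{k}{\lambda(H)} .$$

*Proof.* (a) We have $\det(H_{U\cup T})^2=\det(H_U^{\mathsf T}H_U)\det(Y^{\mathsf T}H_T)^2$. Sum over $T$ by the Cauchy–Binet formula. The same formula gives $\Pr(i\notin T_t\mid H,U_t)=\det(I-x_ix_i^{\mathsf T})=1-\|x_i\|^2$.

(b) The matrix $(HH^{\mathsf T})^{1/2}G_t(HH^{\mathsf T})^{1/2}$ is the projector onto the orthogonal complement of the columns of $(HH^{\mathsf T})^{-1/2}H_{U_t}$. Exposing a column $h$ therefore subtracts $G_thh^{\mathsf T}G_t/(h^{\mathsf T}G_th)$ from $G_t$, and the same update holds for $\Pi_t$. Average using (a) and $G_tHH^{\mathsf T}G_t=G_t$.

(c) The eigenvalues of $\Sigma$ lie in $[\lambda(H),\Lambda]$.

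(d) The first identity is the diagonal of $H_BH_B^{-1}=I$. Next, $v=\Sigma^{-1/2}Y^{\mathsf T}e_j$ equals $\sum_{i\in T_t}A_{ij}x_i$. Replace $x_i$ by $x_i+v$ in one factor of the Cauchy–Binet formula. Cramer's rule gives
$$\mathbb E[1+A_{ij}\mid H,U_t]=\det(I+x_iv^{\mathsf T})=1+h_i^{\mathsf T}G_te_j .$$
For $t=1$, the event $l_m=i$ has conditional probability $x_i^2$, and on it $A_{ij}^2=(G_1)_{jj}/x_i^2$. So the conditional second moment is at most $k\operatorname{tr}G_1\le k/\lambda(H)$. ∎

## IV. Examples

**Example 6.** If $S$ is drawn uniformly, then $\omega(S)=0$ with probability $1-o(1)$. To see this, choose $cm$ checks with disjoint neighborhoods. Each neighborhood is missed by $S$ with probability tending to $(1-d/k)^k$, and these events are pairwise negatively correlated. By Chebyshev's inequality, $H_S$ has a zero row with probability $1-o(1)$. □

**Example 7.** If $\lambda(H)\ge\lambda$ and $n$ is large, some non-zero absdet-pseudo-codeword has pseudo-weight at most $n^{1-c}$. The argument is a variant of one in [4].

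Let $Q$ be the projector onto the nullspace of $H$, and choose $i$ with $\|Qe_i\|^2\ge1-d/k$. The vector $(I-H^{\mathsf T}H/\Lambda)^re_i$ has norm at most $1$ and at most $\Lambda^r$ non-zero entries. It lies within distance $(1-\lambda/\Lambda)^r$ of $Qe_i$. Hence $\|Qe_i\|_1\le n^{1/2-c}$.

The Euclidean norm on the polytope $\{\nu:H\nu=0,\ \|\nu\|_1\le1\}$ is maximized at a vertex $\nu$. Its support is a minimal dependent set of columns. Extending this set to a spanning set $S$ of size $m+1$ gives $\omega(S)\propto|\nu|$, and the claim follows. □

## V. Properties of Random Bases

Call bits $i_0,\dots,i_{d-1}$ *separated* if their balls of radius $2r$ are pairwise disjoint trees. Write $\mathcal J_{i_0}=\{j_0,\dots,j_{d-1}\}$, and choose $j_s'\in\mathcal J_{i_s}$ for $1\le s<d$. The associated *switching* replaces the edges $(i_0,j_s),(i_s,j_s')$ by $(i_0,j_s'),(i_s,j_s)$ for all $s\ge1$.

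A switching exchanges whole branches of the $d$ trees. It therefore yields a $(d,k)$-regular matrix $\tilde H$ in which the same bits are separated.

**Lemma 8.** *Every switching satisfies $|\lambda(\tilde H)-\lambda(H)|\le C/\log n$. If both eigenvalues are at least $\lambda$, then*
$$\det(\tilde H\tilde H^{\mathsf T})/\det(HH^{\mathsf T})=1+O(n^{-c}).$$

*Proof.* Let $M=I-HH^{\mathsf T}/\Lambda$, and define $\tilde M$ likewise. For $q\le r$, consider closed walks of length $2q$ from a check. If the check is within distance $r$ of the separated bits, its ball of radius $r$ is the same biregular tree in both graphs. Otherwise the walks use no switched edge. Hence $\operatorname{tr}\tilde M^q=\operatorname{tr}M^q$ for $q\le r$.

Let $1\ge\sigma_1\ge\sigma_2\ge\dots\ge0$ be the eigenvalues of $M$, padded with zeros. Since $\tilde M-M$ has rank at most $2d$, we have $\tilde\sigma_s\ge\sigma_{s+2d}$ and $\sigma_s\ge\tilde\sigma_{s+2d}$. Thus
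$$\operatorname{tr}\tilde M^r\ge\tilde\sigma_1^r+\operatorname{tr}M^r-(2d+1)\sigma_1^r,$$
which gives $\tilde\sigma_1\le(2d+1)^{1/r}\sigma_1$. The first claim follows by symmetry.

Under the additional hypothesis, interlacing gives $|\operatorname{tr}\tilde M^q-\operatorname{tr}M^q|\le2d(1-\lambda/\Lambda)^q$. Apply this to the terms $q>r$ of $\log\det(I-M)=-\sum_q\operatorname{tr}M^q/q$. ∎

Now fix a level $1\le b\le\sqrt m$, and let $W=(U_b,H_{U_b})$ be the exposed data. Call an edge $(i,j)$ *free* if $i\notin U_b$. The number $f_j$ of free edges at check $j$ is determined by $W$. Let $\mathbb E'$ denote averaging over independent checks $j_1,\dots,j_{d-1}$, each drawn with probability proportional to $f_j$.

**Lemma 9.** *Write $G=G_b$. Then*
$$\mathbb E\Big[\frac\chi b\sum_{i\notin U_b}\ \sum_{j\ne j'\in\mathcal J_i}|G_{jj'}|\Big]\le C(b^{-1/2}+\delta_n).\tag{2}$$
*Let $\Phi(j;j_1,\dots,j_{d-1})\in[0,1]$ be determined by $W$ and its arguments, and symmetric in the last $d-1$ of them. Then, uniformly in $\Phi$,*
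$$\mathbb E\Big[\chi\sum_{j\in\mathcal J_{l_m}}A_{l_mj}\,\Phi(j;\mathcal J_{l_m}\setminus j)\Big]=\mathbb E\Big[\chi\sum_j\frac{f_jG_{jj}}b\,\mathbb E'\Phi(j;j_1,\dots,j_{d-1})\Big]+O(b^{-1/2}+\delta_n).\tag{3}$$

*Proof.* A *configuration* $\xi$ consists of:

- a matrix $H$ and a value $U$ of $U_b$;
- a bit $i_0\notin U$ and an ordering $j_0,\dots,j_{d-1}$ of $\mathcal J_{i_0}$;
- free edges $(i_s,j_s')$ for $1\le s<d$.

There are $E=d(n-m+b)$ free edges. Give $\xi$ the weight
$$\mu(\xi)=\frac{\Pr(H,U)\,G_{j_0j_0}}{b\,(d-1)!\,E^{d-1}},$$
or weight zero if $H$ is rank deficient. By Lemma 5(c), the total weight belonging to a matrix with $\lambda(H)\ge\lambda$ is at most $C\Pr(H)$. Given the other data, the edges $(i_s,j_s')$ are independent and uniform.

On configurations with separated bits, switching is an involution $\xi\mapsto\tilde\xi$. It exchanges $j_s$ with $j_s'$ and preserves $W$ and $Y$. By Lemma 5(a),
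$$\frac{\mu(\tilde\xi)}{\mu(\xi)}=\frac{\tilde G_{j_0j_0}}{G_{j_0j_0}}\cdot\frac{\det\tilde\Sigma}{\det\Sigma}\cdot\frac{\det(HH^{\mathsf T})}{\det(\tilde H\tilde H^{\mathsf T})}.\tag{4}$$
(If $(\Pi_b)_{j_0j_0}=0$, both weights vanish.)

Suppose that $\chi(H)$ or $\chi(\tilde H)$ is positive. By Lemma 8, $\lambda(H)$ and $\lambda(\tilde H)$ are then both at least $\lambda$. Since $\tilde\Sigma-\Sigma$ has rank at most $2d$, the ratio (4) lies in $[1/C,C]$.

Call a check $j$ *heavy* if $(\Pi_b)_{jj}>m^{-1/4}$. There are at most $m^{3/4}$ heavy checks. Call $\xi$ *good* if its bits are separated and no $j_s$ or $j_s'$ with $s\ge1$ is heavy. Switching preserves goodness.

The configurations that are not good have $\chi\mu$-weight $O(n^{-c})$, for the following reasons.

- The weight on which the ball around $i_0$ contains a cycle is $O(n^{-1/2})$, by Lemma 5(b) and Remark 2(b).
- The other failures of separation, and heavy checks $j_s'$, have weight $O(n^{-1/4})$, because the edges $(i_s,j_s')$ are uniform.
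- Switching turns a heavy $j_s$ into a heavy $j_s'$ and changes $\mu$ by a bounded factor. So the remaining case also has weight $O(n^{-1/4})$.

For good $\xi$, each changed vector $Y^{\mathsf T}h_i$ moves by $O(m^{-1/8})$. Thus $\|\tilde\Sigma-\Sigma\|=O(m^{-1/8})$, and the ratio (4) is $1+O(n^{-c})$. Also, by Lemma 8,
$$|\chi(\tilde H)-\chi(H)|\le\frac C{\log n}\mathbf 1\{\lambda(H)<4\lambda\}.$$
Changing variables by the involution, we obtain for every $[0,1]$-valued $\Psi$
$$\sum_\xi\chi\mu(\xi)\Psi(\xi)=\sum_{\xi\text{ good}}\chi\mu(\xi)\Psi(\tilde\xi)+O(\delta_n).\tag{5}$$

Take $\Psi=\min(1,|G_{j_0j_1}|/G_{j_0j_0})$. For good $\xi$ with $\chi>0$ we have $|\tilde G_{jj'}-G_{jj'}|\le Cm^{-1/8}\sqrt{G_{jj}G_{j'j'}}$. The sum on the right of (5) is therefore at most
$$\mathbb E\Big[\frac{C\chi}{bm}\sum_{j,j'}\Big(|G_{jj'}|+m^{-1/8}\sqrt{G_{jj}G_{j'j'}}\Big)\Big]\le C(b^{-1/2}+m^{-1/8}).$$
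Here we used $\|G\|_F\le\sqrt b/\lambda$ and $\operatorname{tr}G\le b/\lambda$. Because $|G_{jj'}|\le\max(G_{jj},G_{j'j'})$, the left side of (2) is at most a constant times the left side of (5). This proves (2).

By Lemma 5(d), the left side of (3) equals
$$\mathbb E\Big[\frac\chi b\sum_{(i,j)\text{ free}}(h_i^{\mathsf T}Ge_j)\,\Phi(j;\mathcal J_i\setminus j)\Big].$$
By (2), we may replace $h_i^{\mathsf T}Ge_j$ by $G_{jj}$. Now apply (5) to $\Psi=\Phi(j_0;j_1,\dots,j_{d-1})$, for which $\Psi(\tilde\xi)=\Phi(j_0;j_1',\dots,j_{d-1}')$. Restoring the configurations that are not good gives (3). ∎

For $\eta>0$ let $\psi(x)=1-e^{-x/\eta}$. Let $f_j^B=|\mathcal I_j\setminus B|$ and $N=\sum_jf_j^B=d(n-m)$. We measure the spread of the left nullspace at level $t$ by
$$g_j=\frac mt(\Pi_t)_{jj},\qquad a_t=\frac1N\sum_jf_j^B\,\psi(g_j).$$

**Lemma 10.** *For every $\theta\in(0,1/16]$ there is an $\eta>0$ such that $\psi(1)\ge1-\theta$ and, for all $1\le t\le m$,*
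$$\mathbb E\big[\chi\,\mathbf 1\{1/2\le a_t\le1-5\theta\}\big]\le C_\theta(t^{-1/2}+\delta_n).$$

*Proof.* Put $L=4/\theta^2$ and $C_0=k^2m/N=k^2/(k-d)$. Choose $\eta$ so that $\psi(1)\ge1-\theta$ and $C_0L\eta/\lambda\le\theta$. Write $\epsilon=t^{-1/2}+\delta_n$. Implicit constants in this proof may depend on $\theta$.

We use Lemma 9 at level $b=\min(t,\lfloor\sqrt m\rfloor)$. Define
$$\hat a=\frac{\sum_jf_j\psi(g_j)}{\sum_jf_j},\qquad\rho_j=\frac mN\cdot\frac{f_j(f_j-1)(G_b)_{jj}}b\ge0 .$$
The number $\hat a$ is determined by $W$, and $|\hat a-a_t|\le Cb/m$. When $\chi>0$ we have $\sum_j\rho_j\le C$.

Given checks $j,j_1,\dots,j_{d-1}$, let $y=\sum_{s\ge1}e_{j_s}$. Let $g_j^+$ be the value of $g_j$ after appending the column $e_j+y$ to $H_{U_t}$, keeping the factor $m/t$.

*Step 1: the signed matching.* We claim that for every fixed Lipschitz function $\zeta:[0,1]\to[0,1]$,
$$\mathbb E[\chi\zeta(a_t)a_t]\ge\mathbb E\Big[\chi\zeta(\hat a)\sum_j\rho_j\,\mathbb E'\psi(g_j^+)\Big]-O(\epsilon),\tag{6}$$
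$$\mathbb E[\chi\zeta(a_t)]=\mathbb E\Big[\chi\zeta(\hat a)\sum_j\rho_j\Big]+O(\epsilon).\tag{7}$$

Let $F(j)=\zeta(a_t)\frac mNf_j^B\psi(g_j)$. By the first identity of Lemma 5(d),
$$\zeta(a_t)a_t=\frac1m\sum_{q=1}^m\sum_{j\in\mathcal J_{l_q}}A_{l_qj}F(j).$$
In the expectation of the $q$-th term, exchange positions $q$ and $m$ of the random order. The sum then runs over $j\in\mathcal J_{l_m}$.

If $q>m-t$, the function $F$ is unchanged. If $q\le m-t$, it is now computed from $U_t$ with $l_q$ replaced by $l_m$. This replacement changes the diagonal of $\Pi_t$ by at most $2$ in $\ell_1$-norm, so it changes $a_t$ by $O(1/t)$. In both cases the resulting value $g_j^{(q)}$ of $g_j$ is a function of $W$, $j$, and the other checks of $l_m$. For arbitrary values of those checks, $g_j^{(q)}\ge g_j^+$, because the latter is computed from a larger set of columns.

We have $f_j^B=f_j-1$ for all $j\in\mathcal J_{l_m}$, unless another element of $T_b$ shares a check with $l_m$. That event has probability $O(b/m)$. By Cauchy–Schwarz and the second moment bound in Lemma 5(d), we may therefore replace $F$ by
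$$\Phi=\zeta(\hat a)\,\frac mN(f_j-1)_+\,\psi\big(g_j^{(q)}\big)$$
at a cost of $O(\epsilon)$. Apply (3), and then use $g_j^{(q)}\ge g_j^+$ on its right side, where the weights are non-negative. This proves (6). The same argument without the factor $\psi(g_j)$ in $F$ proves (7).

*Step 2: adding an independent column.* Fix $j$ with $g_j\ge L\eta$, and put
$$X=\frac mty^{\mathsf T}\Pi_ty,\quad X_0=\sum_{s\ge1}g_{j_s},\quad\beta=\frac mte_j^{\mathsf T}\Pi_ty,\quad\alpha=\frac{\beta^2}{g_j}\le X .$$
Each $j_s$ takes any given value with probability at most $C/m$. Since $\Pi_t^2=\Pi_t$, it follows that $\mathbb E'\alpha\le C/t$ and $\mathbb E'|X-X_0|\le C/\sqrt t$. One Gram–Schmidt step gives
$$g_j^+=\frac{X-\alpha}{(1+\beta/g_j)^2+(X-\alpha)/g_j}\ge\Big(1+\sqrt{\frac\alpha{L\eta}}\Big)^{-2}\frac{X-\alpha}{1+(X-\alpha)/(L\eta)} .$$
If the first denominator vanishes, then $X=\alpha$ and the lower bound is trivial.

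Let $\varphi(x)=\psi\big(x/(1+x/(L\eta))\big)$, an increasing Lipschitz function. Concavity gives $\psi(ux)\ge u\psi(x)$ for $0\le u\le1$. Hence $\varphi\ge(1-L^{-1/2})\psi$ on $[0,\eta\sqrt L]$, and by monotonicity $\varphi\ge1-2L^{-1/2}$ beyond this interval. So $\varphi\ge(1-\theta)\psi$ everywhere, and
$$\psi(g_j^+)\ge(1-\theta)\psi(X_0)-O\big(\sqrt\alpha+\alpha+|X-X_0|\big).$$
By independence, $\mathbb E'\psi(X_0)=1-(1-\hat a)^{d-1}$. Since $d\ge3$, we obtain
$$\mathbb E'\psi(g_j^+)\ge(1-\theta)\,\hat a(2-\hat a)-O(t^{-1/2}).\tag{8}$$

*Step 3: the remaining checks.* Suppose $\chi>0$. Let $D=\{j:g_j<L\eta\}$, and let $Z_u=\frac1u\sum_{j\in D}(G_u)_{jj}$ for $b\le u\le t$. Then $Z_t\le L\eta/\lambda$.

Given $H$ and $U_t$, Lemma 5(b),(c) shows that $Z_t,Z_{t-1},\dots,Z_b$ is a martingale with $|Z_{u-1}-Z_u|\le C/u$. Therefore $\mathbb E[\chi|Z_b-Z_t|]\le Cb^{-1/2}$, and
$$\sum_{j\in D}\rho_j\le C_0Z_b\le\theta+C_0|Z_b-Z_t|.\tag{9}$$

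*Step 4: the gap.* Insert (8) and (9) into (6). Then apply (7) to the function $a\mapsto\zeta(a)a(2-a)$. This gives
$$\mathbb E[\chi\zeta(a_t)a_t]\ge(1-\theta)^2\,\mathbb E[\chi\zeta(a_t)a_t(2-a_t)]-O(\epsilon).$$
Choose $\zeta$ equal to $1$ on $[0,1-5\theta]$ and to $0$ on $[1-4\theta,1]$. Since $(1-\theta)^2(1+4\theta)\ge1+\theta$, we conclude that $\theta\,\mathbb E[\chi\zeta(a_t)a_t]=O(\epsilon)$. ∎

**Lemma 11.** *For every $\varepsilon>0$ there is a fixed $t$ such that*
$$\liminf_{n\to\infty}\Pr\big(h_{i^*}^{\mathsf T}G_th_{i^*}\ge1/m\big)\ge1-\varepsilon .$$

*Proof.* Take $\theta$ and $\eta$ as in Lemma 10. We have $a_m=\psi(1)\ge1-\theta$. Lemma 5(b) gives $|a_{u-1}-a_u|\le C_\theta/u$.

Let $\kappa$ equal $1$ on $[0,1-7\theta]$, equal $0$ on $[1-6\theta,1]$, and be linear in between. If $t$ is large and $u>t$, then
$$|\kappa(a_{u-1})-\kappa(a_u)|\le\frac{C_\theta}u\,\mathbf 1\{1/2\le a_u\le1-5\theta\}.$$
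Since $\kappa(a_m)=0$, Lemma 10 yields
$$\Pr(a_t\le1-7\theta)\le\Pr(\chi\ne1)+C_\theta\sum_{u=t+1}^m\frac{u^{-1/2}+\delta_n}u\le C_\theta t^{-1/2}+o(1).$$

Choose $j^*$ uniformly in $\mathcal J_{i^*}$. Then $\mathbb E\,e^{-g_{j^*}/\eta}=1-\mathbb Ea_t$, so
$$\Pr(g_{j^*}\le\eta)\le7e\theta+C_\theta t^{-1/2}+o(1).$$
By Lemma 5(c),
$$\frac mt\,h_{i^*}^{\mathsf T}G_th_{i^*}\ge\frac{g_{j^*}}\Lambda-\frac mt\sum_{j\ne j'\in\mathcal J_{i^*}}|(G_t)_{jj'}| .$$
By (2) with $b=t$, the subtracted term exceeds $\eta/(2\Lambda)$ with probability at most $C_\theta t^{-1/2}+o(1)$. Choose first $\theta$ small, and then $t\ge2\Lambda/\eta$ large. ∎

## VI. Properties of Random Absdet-Pseudo-Codewords

**Theorem 12.** *Fix $3\le d<k$. Let $H$ be uniformly random and $(d,k)$-regular, and let $\omega$ be its energy-weighted random absdet-pseudo-codeword. With $p_i=\omega_i^2/\|\omega\|^2$,*
$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \mathbb E\sum_{i:\,p_i>K/n}p_i=0 .$$

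*Proof.* By (1), the claim is equivalent to
$$\lim_{\gamma\to0}\limsup_{n\to\infty}\Pr\big(R(B,i^*)\le\gamma m\big)=0.\tag{10}$$

*Step 1: one hidden column.* Let $y_i$ be the scalars $x_i$ of Definition 4 at level $1$. For $K\ge1$, put
$$\mathcal Z=\{i\notin B:\ R(B,i)\le\gamma m,\ \ 1/K\le my_i^2\le K\}.$$
Draw $l'$ with probability $y_{l'}^2$, and let $B'=(B\setminus l_m)\cup\{l'\}$. By Lemma 5(a), the pair $(B',l')$ has the same law as $(B,l_m)$. In particular, $l'$ is uniform in $B'$.

Suppose that $l'$ and $i$ are distinct elements of $\mathcal Z$. The coefficient of $h_{l'}$ in the expansion of $h_i$ in the basis $B'$ is $y_i/y_{l'}$, whose absolute value lies in $[1/K,K]$. The other coefficients are those of $h_i-(y_i/y_{l'})h_{l'}$ in the basis $B$. Hence
$$R(B',i)\le R':=K^2+(1+K)^2\gamma m .$$

A column with $R(B',i)\le R'$ has at most $K^2R'$ coefficients of absolute value at least $1/K$. Since $l'$ is uniform in $B'$, the expected number of such columns having such a coefficient at $l'$ is at most $nK^2R'/m$. On the other hand, this number is at least $|\mathcal Z|-1$ when $l'\in\mathcal Z$. That event has conditional probability at least $|\mathcal Z|/(Km)$. Therefore $\mathbb E[|\mathcal Z|(|\mathcal Z|-1)]\le K^3nR'$, and
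$$\Pr(i^*\in\mathcal Z)\le C_K\sqrt\gamma+o(1).\tag{11}$$

*Step 2: reduction to one hidden column.* Fix $\varepsilon>0$, and take $t$ from Lemma 11. From now on, $x_i$ refers to level $t$. Let
$$\tau=\frac{\det(x_l:l\in T_t)^2}{\prod_{l\in T_t}\|x_l\|^2},\qquad\tau_0=\varepsilon e^{-t}.$$
Since $\sum_i\|x_i\|^2=t$, Lemma 5(a) gives
$$\Pr(\tau\le\tau_0\mid H,U_t)\le\tau_0\sum_{|T|=t}\prod_{l\in T}\|x_l\|^2\le\tau_0\frac{t^t}{t!}\le\varepsilon .$$
Also, $\|x_{i^*}\|^2$ has conditional mean at most $t/(n-m)$. So we can choose $K\ge t^2/\tau_0$ such that, with probability at least $1-3\varepsilon-o(1)$,
$$\tau>\tau_0\quad\text{and}\quad1\le m\|x_{i^*}\|^2\le K.\tag{12}$$

For $l\in T_t$, let $y_i^{(l)}$ be the distance from $x_i$ to the span of the vectors $x_{l''}$ with $l''\in T_t\setminus l$. This is the number $|y_i|$ of Step 1 when $l$ is placed last. By Hadamard's inequality, $y_l^{(l)}\ge\sqrt\tau\,\|x_l\|$. Expanding $x_{i^*}$ in the basis $(x_l)_{l\in T_t}$ therefore gives
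$$\|x_{i^*}\|\le\tau^{-1/2}\sum_{l\in T_t}y_{i^*}^{(l)} .$$
On the event (12), some $l\in T_t$ thus satisfies $1/K\le m(y_{i^*}^{(l)})^2\le K$.

By exchangeability, (11) applies to each of the last $t$ positions. Hence
$$\Pr\big(R(B,i^*)\le\gamma m\big)\le3\varepsilon+tC_K\sqrt\gamma+o(1).$$
Let $\gamma\to0$ and then $\varepsilon\to0$. ∎

**Corollary 13.** *In the setting of Theorem 12, for every $\varepsilon>0$ there is a $c_\varepsilon>0$ such that, for large $n$, with probability at least $1-\varepsilon$,*
$$c_\varepsilon n\le w(\omega)\le m+1\qquad\text{and}\qquad\max_{|D|\le c_\varepsilon n}\ \sum_{i\in D}p_i\le\varepsilon .$$

*Proof.* Assume $\varepsilon<1$. By Theorem 12 and Markov's inequality, there is a $K$ such that, with probability at least $1-\varepsilon$, the coordinates with $p_i>K/n$ carry total mass at most $\varepsilon/2$. On this event,
$$\sqrt{w(\omega)}=\sum_i\sqrt{p_i}\ge\sqrt{n/K}\sum_{i:\,p_i\le K/n}p_i\ge\tfrac12\sqrt{n/K}.$$
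Moreover, $\sum_{i\in D}p_i\le\varepsilon/2+K|D|/n$ for every $D$. Take $c_\varepsilon=\varepsilon/(4K)$. The upper bound on $w(\omega)$ is the Cauchy–Schwarz inequality. ∎

The last theorem concerns the sub-matrix whose determinant gives the entry $\omega_{i^*}$. Its lower bound is the usual volume-sampling estimate [10], and its upper bound uses Theorem 12. The idea of probing an inverse through a few random rows or columns appears in [15].

**Theorem 14.** *In the setting of Theorem 12, let $B$ be as in Definition 3. For every $\varepsilon>0$ there is a $c_\varepsilon>0$ such that, for large $n$,*
$$\Pr\Big(\frac{c_\varepsilon}n\le\sigma_{\min}(H_B)\le\frac1{c_\varepsilon n}\Big)\ge1-\varepsilon .$$

*Proof.* Let $V=H_B^{-1}H_{B^c}$. By Cramer's rule, $V_{li}^2$ is the ratio of the probabilities of $(B\setminus l)\cup\{i\}$ and $B$. Hence $\mathbb E[\|V\|_F^2\mid H]\le m(n-m)$. Since $\|H_B^{-1}\|^2\le(m+\|V\|_F^2)/\lambda(H)$, Markov's inequality gives the lower bound.

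For the upper bound, fix $t\ge2$ and choose a uniform $t$-subset $T$ of $B^c$. Take an orthonormal basis of the $t$-dimensional space of null vectors of $H$ supported on $B\cup T$. Let $z_i\in\mathbb R^t$ be the rows of the resulting $n\times t$ matrix. Let $\mathcal O$ be the event that the vectors $z_l$, $l\in T$, have pairwise cosines of absolute value at most $1/(2t)$. We first show that $\mathcal O$ is unlikely for large $t$.

Choose $l\in T$ uniformly, and put $S=B\cup\{l\}$. Draw $l'$ with probability $p_{l'}$, computed from $\omega(S)$. Replace $B$ by $S\setminus l'$, and $T$ by $(T\setminus l)\cup\{l'\}$. By (1), this move is reversible. It does not change the vectors $z_i$.

To pass from $\mathcal O^c$ to $\mathcal O$, the move must select one member of a given offending pair. This has probability at most $2/t$. By reversibility, the probability of passing from $\mathcal O$ to $\mathcal O^c$ is also at most $2/t$.

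To remain in $\mathcal O$, the element $l'$ must lie in
$$D_l=\big\{i:\ z_i\ne0,\ \ |\cos(z_i,z_{l''})|\le1/(2t)\text{ for all }l''\in T\setminus l\big\}.$$
On $\mathcal O$, the Gram matrix of the normalized vectors $z_l$ has least eigenvalue at least $1/2$. So no non-zero vector has all $t$ cosines of absolute value at most $1/(2t)$, and the sets $D_l$ are disjoint. At most $\sqrt t$ of them have more than $n/\sqrt t$ elements. For every $K$ we obtain
$$\Pr(\mathcal O)\le\frac2t+\frac{1+K}{\sqrt t}+\mathbb E\sum_{i:\,p_i>K/n}p_i+o(1).$$
By Theorem 12, we can fix $K$ and then $t$ so that $\Pr(\mathcal O)\le\varepsilon$ for large $n$.

For $l\in T$, let $\nu^{(l)}$ be the null vector supported on $B\cup\{l\}$ with $\nu_l^{(l)}=1$. The Gram matrix of these vectors is the inverse of the Gram matrix of the $z_l$, $l\in T$. By (10), their squared norms are all at least $c_{\varepsilon,t}\,n$ with probability at least $1-\varepsilon$.

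Their pairwise inner products are uniformly sampled off-diagonal entries of $V^{\mathsf T}V$. Restricted to the event $\|H_B^{-1}\|\le\gamma n$, each has mean square at most $C\gamma^2n^2$, because $\|V^{\mathsf T}V\|_F\le\|V\|\|V\|_F$. Take $\gamma$ small. Then, on this event and outside a set of probability $2\varepsilon$, the normalized Gram matrix of the $\nu^{(l)}$ is close enough to the identity that inverting it forces $\mathcal O$.

Thus $\Pr(\|H_B^{-1}\|\le\gamma n)\le3\varepsilon+o(1)$. Rescaling $\varepsilon$ completes the proof. ∎

## VII. Conclusions

For random regular LDPC codes with fixed $3\le d<k$, almost all column sets give the zero absdet-pseudo-codeword, and some give polynomially sublinear pseudo-weight. Nevertheless, asymptotically all of the energy belongs to delocalized vectors whose pseudo-weight is of linear order. This answers the question about long codes in [1] for the energy-weighted histogram, up to constant factors.

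Our constants depend on the allowed failure probability, and we have not shown that $w(\omega)/n$ converges. We also have no corresponding result for the uniform distribution on non-zero absdet-pseudo-codewords, for perm-pseudo-codewords, or for irregular ensembles.
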